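# The Complexity of Nash Equilibria in Stopping Games with Two, Three and Four Hidden States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stopping games with one-sided private information are among the simplest extensive-form games with imperfect information, and they serve as benchmarks for sequence-form algorithms. This paper considers finite two-player games in which chance selects one of $k$ states, only one player observes it, and the players then alternately stop or continue. For $k=2$, we compute an exact Nash equilibrium in polynomial time. For $k=3$, we prove that this problem is UEOPL-hard, and hence at least as hard as simple stochastic games and P-matrix linear complementarity problems. For every fixed $k\ge4$, we prove that it is PPAD-complete. The hardness results concern exact or exponentially accurate equilibria, with payoffs written in binary. For fixed $k$ and payoffs in $[0,1]$, there is a fully polynomial approximation scheme.

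## 1 Introduction

Extensive-form games with private information are the standard model of reputation, attrition and strategic timing. The sequence form [2, 3] describes their equilibria with a number of variables linear in the size of the tree. Hou [1] builds two interior-point path-following methods on this representation and tests them on two families of games. In the second family, called Type 2, chance selects one of three states, the odd-numbered players observe it, the even-numbered players do not, and the tree grows linearly with its depth. The reported iteration counts are small, and the choice of three states is described as involving no loss of generality. This paper asks whether such games are in fact easy to solve, and whether the number of states matters.

We study the smallest version, with two players who can only stop or continue. Games of this kind underlie the reputation analysis of Kreps and Wilson [4] and the incomplete-information centipede of McKelvey and Palfrey [5]. Zero-sum stopping games with asymmetric information are studied in [6, 7], and finite zero-sum games are solvable by linear programming [2]. Jacobovic [8] constructs an equilibrium recursively for a particular nonzero-sum game. We know of no earlier complexity result for the finite nonzero-sum case with a fixed number of states.

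Finding a Nash equilibrium is PPAD-complete in general [9, 10]. The standard reductions for two players use many simultaneous actions [10] or many private types [11]. Closest to the present work are the results of Mehta [12] on bimatrix games of constant rank, and of Deligkas, Fearnley and Savani [13] on tree polymatrix games with twenty actions and many players. On the positive side, two-action graphical games admit approximation schemes on bounded-degree trees [15] and an exact polynomial algorithm on paths [14]. These results do not settle stopping games, where all the uninformed player ever learns is that play has not ended.

For two-player stopping games with rational data written in binary, we prove the following.

| Number of states | Finding an exact Nash equilibrium |
|---|---|
| $2$ | polynomial time (Theorem 1) |
| $3$ | UEOPL-hard (Theorem 5), and in PPAD |
| any fixed $k\ge4$ | PPAD-complete (Theorem 4) |

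P-matrix linear complementarity problems, simple stochastic games, mean-payoff games and parity games all reduce to the complete problem of UEOPL [16]. A polynomial-time exact algorithm for the three-state trees of [1], with arbitrary payoffs, would therefore solve all of them. Our lower bounds are worst-case statements and do not concern the random small-integer payoffs used in [1]. Indeed, Theorem 2 gives a fully polynomial approximation scheme for every fixed $k$.

The reductions use the fact that beliefs travel forward in time while continuation values travel backward. We turn this pair of flows into a machine with three or four real registers. Several ingredients are borrowed. The use of two-dimensional fixed-point problems at exponential precision follows [12, 13, 17], and averaging over shifted samples follows [9, 10]. The planar encoding of a computation goes back to Moore [19]. The two-state algorithm, like that of [14], keeps only a well-chosen part of the continuation equilibria.

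Section 2 introduces the model. Section 3 presents the algorithms. Section 4 constructs the machine, and Section 5 derives the hardness results. Section 6 concludes, and two appendices contain technical proofs.

## 2 Preliminaries

**Table 1.** Notation

| Symbol | Explanation |
|---|---|
| $K=\{0,\dots,k-1\}$ | Set of states |
| $e_j$, $\mathbf 1$ | Unit vectors and the all-ones vector |
| $s^+$ | $\max\{s,0\}$ |
| $H(s)$ | $0$ if $s<0$, $1$ if $s>0$, any value in $[0,1]$ if $s=0$ |
| $v\in\mathbb R^K$ | Continuation values of player 1, one for each state |

**Definition 1.** In a *stopping game*, chance selects a state from a positive rational prior and reveals it to player 1 alone. The players then alternately choose between stopping and continuing, for finitely many dates. Play ends at the first stop or after the last date. Each terminal history carries two rational payoffs, listed explicitly in the input.

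It is convenient to allow any finite list of *steps*. At a *$j$-step*, player 1 may stop if the state is $j$. At a *blind step*, player 2 may stop. We call the result a *step game*. A stopping game becomes a step game when each date of player 1 is split into $k$ steps.

A *plan* of player 1 in state $j$ is a $j$-step or "never". A plan of player 2 is a blind step or "never". Sequence-form strategies amount to distributions over plans. A step game is thus a polymatrix game with $k+1$ agents, and finding an exact rational equilibrium is in PPAD [18]. In an *$\varepsilon$-equilibrium*, no player gains more than $\varepsilon$ by deviating.

Throughout the hardness proofs, "sufficiently small" means below a computable bound $2^{-\mathrm{poly}}$. In these proofs $O(\cdot)$ hides a computable factor $2^{\mathrm{poly}}$ that is independent of the small parameter displayed.

**Lemma 1.** *Finding an exact equilibrium of a step game reduces in polynomial time to finding an $\varepsilon$-equilibrium, for sufficiently small $\varepsilon$, of a stopping game with the same states and prior. The same holds if four players move cyclically in the target game, with players 1 and 3 informed.*

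*Proof.* Let $M$ exceed every absolute payoff by at least one. Insert the missing moves, and let each inserted stop pay $-M$ to the player who stops and $M$ to everyone else. Additional players receive $0$ at the original terminal histories.

In an $\varepsilon$-equilibrium, a player ends the game by an inserted stop with probability at most $\varepsilon$, since dropping these stops gains at least one on that event. Now remove all inserted stops. The profile's payoffs change by at most $8M\varepsilon$, and no deviation available in the step game earns more than before. This gives a $(1+8M)\varepsilon$-equilibrium of the step game.

For each plan, the product of its probability and its regret is now $O(\varepsilon)$. Mark the smaller factor. Treat the probabilities and best-response values as variables, require all regrets to be nonnegative, and minimize the largest marked factor. The value of this linear program is $O(\sqrt\varepsilon)$ and has polynomial bit length, so it is zero. An optimal solution is an exact equilibrium. ∎

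**Example 1.** There are two equally likely states. In state 1, player 1 may stop, with payoffs $(a,0)$, where $a<1$. Player 2 may then stop. This pays player 1 one unit, and pays player 2 the amount $1$ in state 0 and $-2$ in state 1. All other payoffs are zero. In equilibrium, player 2 stops with probability $a^+$, and player 1 stops in state 1 with probability $H(a)/2$. Thus one pair of moves computes both a positive part and a comparison.

## 3 Polynomial-Time Methods

### 3.1 An Exact Method for Two States

**Theorem 1.** *An exact Nash equilibrium of a two-player stopping game with two states can be computed in polynomial time.*

*Proof.* Write the game as a list of $R$ steps, and let $p$ denote the probability of state 1. A *continuation equilibrium at $p$* is a strategy pair for a final segment of the list in which player 1 is optimal in both states and player 2 is optimal for the prior $p$.

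Working backward, we construct for each final segment a continuous function $W:[0,1]\to\mathbb R$ and a correspondence $Q$ with closed graph. Each $Q(p)\subset\mathbb R^2$ is a nonempty compact convex polygon, possibly degenerate. Every $v\in Q(p)$ will be player 1's payoff vector in a continuation equilibrium at $p$ that pays player 2 the amount $W(p)$. For the empty segment, use the terminal payoffs. Suppose $W',Q'$ have been constructed, and prepend one step.

*A blind step.* Let stopping pay the vector $b$ to player 1 and the affine function $d(p)$ to player 2. Put $W=\max\{W',d\}$ and
$$
Q(p)=\begin{cases}Q'(p),&W'(p)>d(p),\\ \operatorname{conv}(Q'(p)\cup\{b\}),&W'(p)=d(p),\\ \{b\},&W'(p)<d(p).\end{cases}
$$
In the three cases player 2 continues, mixes and stops, respectively. The required properties are preserved.

*A 1-step.* Let its payoffs be $(a,c)$. Let $q$ be the least belief at which $Q'(q)$ contains a point with $v^1\le a$. If there is no such belief, change nothing. Otherwise retain $W'$ on $[0,q]$ and $Q'$ on $[0,q)$, and distinguish two cases.

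- If $q>0$, closedness of the graph gives a point of $Q'(q)$ with $v^1\ge a$. Put $Q(q)=Q'(q)\cap\{v^1\ge a\}$. By convexity, this polygon has a vertex $v^*$ with $v^{*1}=a$.
- If $q=0$, choose a vertex of $Q'(0)$ with $v^1\le a$. Obtain $v^*$ by raising that coordinate to $a$, and put $Q(0)=\{v^*\}$.

For $p>q$, set
$$
Q(p)=\{v^*\},\qquad W(p)=\frac{1-p}{1-q}W'(q)+\frac{p-q}{1-q}\,c .
$$
These payoffs arise when player 1 stops in state 1 with probability $(p-q)/(p(1-q))$. The surviving masses of the states are then a nonnegative multiple of $(1-q,q)$, so the chosen continuation at $q$ remains an equilibrium. If $q>0$, player 1 is indifferent for $p>q$ and optimally continues for $p\le q$. If $q=0$, player 1 optimally stops in state 1 at every $p$. Continuity, convexity and closedness are preserved. A 0-step is treated symmetrically.

*Running time.* Store breakpoints between which $W$ is affine and $Q$ is constant. The belief $q$ is an existing breakpoint, and a 1-step deletes those in $(q,1)$. Each step introduces at most one new line into the graph of $W$. New breakpoints occur only where the line of a blind step crosses an earlier line. Hence there are at most $R(R+1)+2$ breakpoints. Each polygon gains at most one vertex per step.

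Represent all points and lines in homogeneous integer coordinates. Each new object is an input datum or arises from input data and *one* earlier object. It is a join with an input point, an intersection with an input line, or a projection onto an input line along a coordinate axis. Bit lengths therefore grow additively.

Finally, choose a vertex $v$ of $Q(p)$ at the given prior and read off the strategies going forward. At a tie in a blind step with $v\ne b$, take as continuation the farthest point of $Q'(p)$ on the ray from $b$ through $v$. After a sure stop by player 2, take any vertex of $Q'(p)$. Each step adds only polynomially many bits. ∎

### 3.2 An Approximation Method for a Fixed Number of States

The next result is a dynamic program in the manner of [15]. It explains why the lower bounds require high precision.

**Theorem 2.** *Fix $k$. An $\varepsilon$-equilibrium of a two-player stopping game with $k$ states and payoffs in $[0,1]$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

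*Proof.* Let there be $R$ steps and put $N=\lceil100kR/\varepsilon\rceil$. Round player 1's payoffs and player 2's prior-weighted payoffs down to multiples of $1/N$. Take an equilibrium of the rounded game and round its cumulative distributions down in the same way. Supports do not grow, and the payoff of each plan changes by at most $(R+1)/N$.

Hence there are a grid profile and $k+1$ grid values, one for each agent, with the following property. Every plan earns at most its agent's value, and every plan in use earns at least that value minus $\varepsilon/2$. Any such profile is an $\varepsilon$-equilibrium of the original game.

Enumerate the values. The payoff of a plan depends on earlier steps only through $2k+2$ running sums: the probability each agent has assigned so far, and the payoff each has accrued from the opponent's stops. Each sum takes polynomially many values. A suitable profile is therefore found by a path search in a layered graph of polynomial size. ∎

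## 4 Gate Chains and the Associated Programs

Fix $k\ge3$. This section first extends Example 1 to a system of gates, and then assembles the gates into programs.

### 4.1 Gate Chains

**Definition 2.** A *chain* is a finite list of gates with rational parameters. A *run* assigns a pair $(\xi,v)\in\mathbb R^K\times\mathbb R^K$ to each gap between gates and to both ends, with $\xi=0$ at the beginning and $v=0$ at the end. Write $(\xi,v)$ for the pair before a gate and $(\xi',v')$ for the pair after it.

A *shift gate* requires $\xi'=\xi+c$ and $v=v'+c'$ for given vectors $c,c'$. Every other gate has a state $j$, a linear form $\ell$ with $\ell(e_j)=1$ and $\ell(\mathbf1)=0$, and a vector $b$ with $b^j=1$. It requires
$$
\xi'=\xi+xe_j,\qquad v=v'+yb
$$
for real numbers $x,y$. With $s=\ell(\xi)$ and $w=v'^j$, the remaining conditions are as follows.

- $\mathrm{Lin}(j,\ell,b)$ requires $x=\theta-s$ and $y=a-w$, where $a=\theta=0$.
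- $\mathrm{Val}(j,\ell,b;a,\theta)$ requires $y=(a-w)^+$ and $x=(\theta-s)H(a-w)$. Here $\theta>0$, and the gate must directly follow a Lin gate with the same $\ell$.
- $\mathrm{Bel}(j,\ell,b;a,\theta)$ requires, if $w>a$, that $x=(\theta-s)^+$ and $y=(a-w)H(\theta-s)$. We allow $a=-\infty$, in which case only $x=(\theta-s)^+$ is required.

An *$\eta$-run* is a run after each threshold $a,\theta$, including those of the Lin gates, has been moved by at most $\eta$.

**Theorem 3.** *Given a chain and a rational $\eta>0$, one can construct in polynomial time a step game with $k$ equally likely states such that every Nash equilibrium yields an $\eta$-run in polynomial time.*

*Proof.* Number the non-shift gates $r=1,\dots,R$. We first choose offsets $\bar\xi,\bar v$ at each gap. They absorb the shift gates and allow the signed quantities of a Lin gate to be represented by probabilities.

Proceed forward from $\bar\xi=0$ and $B_0=0$. At a shift gate put $\bar\xi'=\bar\xi-c$. At gate $r$ put $\beta_r=1+\|\ell_r\|_\infty B_{r-1}$ and choose $\theta_r^-<\theta_r^+$ as follows.

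- For Lin, add an integer multiple of $e_j$ to the offset so that $\theta_r^+:=\ell(\bar\xi')\in[\beta_r,\beta_r+1)$. Put $\theta_r^-=-\beta_r$.
- For Val, keep the offset. Put $\theta_r^+=\ell(\bar\xi)+\theta=\theta_{r-1}^++\theta$ and $\theta_r^-=-\beta_r$.
- For Bel, keep the offset. Put $\theta_r^-=\ell(\bar\xi)+\theta$ and $\theta_r^+=|\theta_r^-|+\beta_r$.

Then set $B_r=\lceil B_{r-1}+\theta_r^++\beta_r\rceil$.

Next proceed backward from $\bar v=0$ and $C_R=0$. At a shift gate put $\bar v=\bar v'-c'$. At a Lin gate add an integer multiple of $b$ to the offset so that $a_r:=\bar v^j\in[C_r+1,C_r+2)$. At the other gates keep the offset and put $a_r=\bar v^j+a$, or $a_r=-C_r-1$ if $a=-\infty$. Set
$$
C_{r-1}=\lceil C_r+\|b_r\|_\infty(|a_r|+C_r)\rceil .
$$
All these numbers have polynomial bit length.

Let $\epsilon>0$ be sufficiently small. Gate $r$ contributes three steps, in this order:

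1. a $j_r$-step with payoffs $(a_r,0)$;
2. a blind step $r^+$ with payoffs $\big(b_r^i/\epsilon,\;-\epsilon^{2r}(\ell_r(e_i)+\epsilon\theta_r^+/k)\big)$ in state $i$;
3. a blind step $r^-$ with payoffs $\big(-b_r^i/\epsilon,\;\epsilon^{2r}(\ell_r(e_i)+\epsilon\theta_r^-/k)\big)$ in state $i$.

If nobody stops, both payoffs are zero.

In an equilibrium, denote the probabilities of these three plans by $\epsilon x_r$, $\epsilon y_r^+$ and $\epsilon y_r^-$. Put $y_r=y_r^+-y_r^-$ and
$$
\xi_r=\sum_{t\le r}x_te_{j_t},\quad v_r=\sum_{t>r}y_tb_t,\quad m_r=1-\frac{\epsilon\|\xi_r\|_1}{k},\quad Y_r=1-\epsilon\sum_{t\le r}(y_t^++y_t^-).
$$
Player 2 earns zero from "never", and from the plan $r^\pm$ earns
$$
\pm\frac{\epsilon^{2r+1}}{k}\big(\ell_r(\xi_r)-m_r\theta_r^\pm\big).\tag{1}
$$
In state $j=j_r$, the advantage of stopping at gate $r$ over "never" is
$$
Y_{r-1}a_r-v_{r-1}^j.\tag{2}
$$

Appendix A shows that every agent uses "never" with positive probability, and that
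$$
\|\xi_r\|_1\le B_r,\qquad \ell_r(\xi_{r-1})<m_r\theta_r^+.\tag{3}
$$
Write $s=\ell_r(\xi_{r-1})$, $w=v_r^j$, $\tilde a=Y_{r-1}a_r$ and $\tilde\theta^\pm=m_r\theta_r^\pm$. Since "never" is optimal, (1) and (2) give
$$
\begin{aligned}
&w+y_r\ge\tilde a,&&\text{with equality if }x_r>0,\\
&\tilde\theta^-\le s+x_r\le\tilde\theta^+,&&\text{with }s+x_r=\tilde\theta^\pm\text{ if }y_r^\pm>0.
\end{aligned}\tag{4}
$$
At most one of $y_r^\pm$ is positive. If $y_r>0$, then $x_r>0$ by (3), so $y_r=\tilde a-w$. If $y_r<0$, then $y_r\ge\tilde a-w$. Thus $|y_r|\le|\tilde a-w|$, and backward induction gives $\|v_r\|_\infty\le C_r$. It follows that both $m_r$ and $Y_r$ equal $1-O(\epsilon)$.

We now solve (4) for each kind of gate.

- At a Lin gate, $w<\tilde a$. Hence $y_r=\tilde a-w>0$ and $x_r=\tilde\theta^+-s$.
- At a Val gate, $s>\tilde\theta^-$, so $y_r\ge0$. Hence $y_r=(\tilde a-w)^+$ and $x_r=(\tilde\theta^+-s)H(\tilde a-w)$.
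- At a Bel gate with $w>\tilde a$, we have $y_r\le0$, and $x_r>0$ forces $y_r=\tilde a-w<0$. Hence $x_r=(\tilde\theta^--s)^+$ and $y_r=(\tilde a-w)H(\tilde\theta^--s)$. When $a=-\infty$, the inequality $w>\tilde a$ is automatic.

Subtracting the offsets from $\xi_r$ and $v_r$ gives an $O(\epsilon)$-run. ∎

### 4.2 Programs

Put $d=1$ if $k=3$ and $d=2$ if $k\ge4$. Define the zigzag function
$$
\phi(s)=\begin{cases}3s+4,&s\le-1,\\-s,&|s|\le1,\\3s-4,&s\ge1.\end{cases}
$$

**Definition 3.** A *program* acts on registers $z\in\mathbb R^2$ and $f\in\mathbb R^d$. It is a list of instructions of the following kinds, with rational parameters:

- **(I1)** add constant vectors to $z$ and $f$;
- **(I2)** add $c(a-z_i)^+$ to $z_{3-i}$;
- **(I3)** add $\gamma H(z_i-a)$ to $f_i$, where $\gamma>0$ and $i\le d$;
- **(I4)** add $H(f_i-\theta)u$ to $z$;
- **(I5)** if $d=1$, replace $f$ by some $s$ with $\phi(s)=f$.

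An *accepting $\delta$-execution* starts with $z=0$ and an arbitrary $f$, and ends with $f=0$. Each instruction may err by $\delta$ in each register, in the argument of $H$, and in the equation $\phi(s)=f$.

**Lemma 2.** *Given a program and a rational $\delta>0$, one can construct in polynomial time a step game with $k$ equally likely states such that every Nash equilibrium yields an accepting $\delta$-execution in polynomial time.*

*Proof.* We build a chain and apply Theorem 3. Define
$$
z=(v^1,v^2),\qquad f_i=\xi^i-\xi^{k-1},\qquad \rho=\sum_{j\ge1}(\xi^j-\xi^0),\qquad \sigma=-\frac{\rho}{k-1}.
$$
Each instruction becomes a block of gates. The blocks appear in the *reverse* order of the instructions, so the boundary conditions of a run are those of an accepting execution.

Place $\mathrm{Lin}(0,\sigma,e_0)$ between consecutive blocks and at both ends. This gate changes neither $z$ nor $f$. It ensures that each block has $\sigma=0$ before it and $v^0=0$ after it. We list the gates of each block in chain order and first take $\eta=0$.

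*(I1).* Use a shift gate.

*(I2) and (I3).* Put $b=e_0-e_i$ and use
$$
\mathrm{Lin}(0,\sigma,b),\qquad \mathrm{Val}(0,\sigma,b+ce_{3-i};a,\theta),\qquad \mathrm{Lin}(i,\rho,-b).
$$
Read backward, the last gate adds $z_ib$ to $v$, so that $v^0=z_i$. The middle gate adds $(a-z_i)^+(b+ce_{3-i})$, and the first gate removes the accumulated multiple of $b$. The net effect on $z$ is that of (I2).

Read forward, the middle gate sets $\sigma=\theta H(a-z_i)$, and the last gate adds $(k-1)\theta H(a-z_i)$ to $\xi^i$. For (I2), choose $\theta=\delta/(2k)$, so that $f$ moves by at most $\delta/2$. For (I3), choose $c=0$ and $\theta=\gamma/(k-1)$. In execution order, $f_i$ then gains $-\gamma H(a-z_i)=\gamma H(z_i-a)-\gamma$, and (I1) removes the constant.

*(I4).* Use $\mathrm{Bel}(0,\sigma+f_i,e_0+u_1e_1+u_2e_2;-1,\theta)$. Here $s=f_i$ and $w=0>-1$. The register $f$ is unchanged, and $z$ gains $-H(\theta-f_i)u=H(f_i-\theta)u-u$. Again (I1) removes the constant.

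*(I5).* Here $k=3$. Use
$$
\mathrm{Lin}(0,\sigma+f,\mathbf1),\quad \mathrm{Bel}(2,\rho,\mathbf1;-\infty,-2),\quad \mathrm{Bel}(1,\rho,\mathbf1;-\infty,2),\quad \mathrm{Lin}(2,\rho,\mathbf1),
$$
followed by a shift that lowers $f$ by $4$. The vector $v$ changes by a multiple of $\mathbf1$ and has $v^0=0$ at both ends, so it is unchanged. Suppose that $f=s$ before the block. The first gate sets $\rho=2s$, and after the block
$$
f=s-(-2-2s)^++\big(2-\max\{2s,-2\}\big)^++\max\{2s,2\}-4=\phi(s).
$$
In execution order this is (I5).

In an $\eta$-run, all these identities and the arguments of $H$ acquire errors $O(\eta)$. Choose $\eta$ sufficiently small. ∎

Despite having so few registers, a program can evaluate any Boolean circuit. For a function $g$ on lattice points, define
$$
\bar g(z)=\int_0^1g\big(\lfloor z+(t,t)\rfloor\big)\,dt .
$$
This is a convex combination of the values of $g$ at the points of $\lfloor z\rfloor+\{0,1\}^2$, which we call the *corners* of $z$.

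**Lemma 3.** *Let a Boolean circuit compute $g:\{-N,\dots,N\}^2\to\big(\tfrac13\mathbb Z\cap[-10,10]\big)^d$. One can construct in polynomial time a list of instructions $\mathrm{Add}(g)$ with the following property. If $\delta$ is sufficiently small and a $\delta$-execution enters the list with $\|z\|_\infty\le N-2$, then $z$ changes by $O(\delta)$ and $f$ increases by $\bar g(z)$, with error at most $1/100$ in each coordinate.*

The proof is in Appendix B. In each application, we choose the domain of $g$ large enough to contain all possible values of $z$.

## 5 Hardness Results

### 5.1 Four States

We use the following PPAD-complete problem of Chen and Deng [17]. A circuit colors $\{0,\dots,N\}^2$ with the colors $0,1,2$. A point $m$ has color $1$ if $m_1=0$, otherwise color $2$ if $m_2=0$, and otherwise color $0$ if $\max\{m_1,m_2\}=N$. The task is to find a unit square whose corners carry all three colors.

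**Theorem 4.** *For every fixed $k\ge4$, finding an exact Nash equilibrium of a two-player stopping game with $k$ equally likely states is PPAD-complete.*

*Proof.* Membership was noted in Section 2. For hardness, extend the coloring to $\mathbb Z^2$ by reading the three boundary conditions as $m_1\le0$, $m_2\le0$ and $\max\{m_1,m_2\}\ge N$. Every square outside the original grid misses a color. Let $g$ equal $(1,1)$, $(-1,0)$ and $(0,-1)$ on the colors $0,1,2$, respectively.

Consider the program that sets
$$
z_i=-2+(N+4)H(f_i),\qquad i=1,2,
$$
and then performs $\mathrm{Add}(g)$. By Lemmas 1 and 2, it suffices to extract a solution from an accepting $\delta$-execution with $\delta$ sufficiently small.

Let $f^*$ be the initial value of $f$. Acceptance gives $|f_i^*+\bar g_i(z)|\le2/100$. If $f_i^*>1/100$, then $z_i=N+2+O(\delta)$, where the boundary conditions give $\bar g_i(z)\ge0$. If $f_i^*<-1/100$, then $z_i=-2+O(\delta)$, where $\bar g_i(z)\le0$. In all cases, therefore, $|\bar g_i(z)|\le3/100$.

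Every convex combination of two of the three color vectors has maximum norm at least $1/3$. The corners of $z$ thus carry all three colors. ∎

### 5.2 Three States

With three states, a program can guess only one real number at the start. We compensate by using the two outer branches of $\phi$ to store a bit.

The class UEOPL is defined by the following problem [16]. We are given circuits $S,P:\{0,1\}^n\to\{0,1\}^n$ and $V:\{0,1\}^n\to\{0,\dots,2^{n'}-1\}$, with $P(0)=0\ne S(0)$ and $V(0)=0$. The task is to find one of the following:

- **(U1)** $x$ with $P(S(x))\ne x$;
- **(U2)** $x$ with $S(x)\ne x$, $P(S(x))=x$ and $V(S(x))\le V(x)$;
- **(U3)** $x\ne0$ with $S(P(x))\ne x$;
- **(U4)** distinct $x,y$, neither fixed by $S$, with $V(x)=V(y)$ or $V(x)<V(y)<V(S(x))$.

**Theorem 5.** *Finding an exact Nash equilibrium of a two-player stopping game with three equally likely states is UEOPL-hard under polynomial-time reductions.*

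*Proof.* Call $x$ an *edge* if $S(x)\ne x$, $P(S(x))=x$ and $V(S(x))>V(x)$. We may assume that $0$ is an edge, since otherwise it is a solution. Call $y$ a *junction* if $y=0$, or if $y$ and $P(y)$ are edges and $S(P(y))=y$.

Reading strings as integers, give $y$ the *site* $\pi(y)=20(2^nV(y)+y)$. Sites are distinct multiples of $20$, all below $T=20\cdot2^{n+n'}$, and $y$ can be recovered from its site. The *interval* of an edge $x$ is $[\pi(x),\pi(S(x))]$.

**Step 1: recognizing solutions.** Let $x$ be an edge. Each of the following situations yields a solution.

(a) $x$ is not a junction. Then $x$ satisfies (U3) or $P(x)$ satisfies (U2).

(b) $S(x)$ is not a junction. Then $S(x)$ is not an edge, and it satisfies (U1) or (U2).

(c) Both are junctions, and a junction $y$ has $\pi(x)<\pi(y)<\pi(S(x))$. Then $V(x)\le V(y)\le V(S(x))$, so $(x,y)$ or $(S(x),y)$ satisfies (U4).

**Step 2: the program.** The register $z_1$ will hold a position, and $z_2$ the name of an edge. Write the bits of $x$ as $x_r\in\{-1,1\}$, and put
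$$
w_r=10^{n+1-r},\qquad \operatorname{code}(x)=\sum_{r=1}^nw_rx_r .
$$
We define three kinds of functions of $m\in\mathbb Z^2$.

- If $|m_1-\pi(y)|\le7$ for a junction $y$, the *driver* of $m_1$ is $y$ when $m_1\ge\pi(y)$, and $P(y)$ otherwise. Let $g_r(m)$ be twice the $r$th bit of the driver, or $0$ if there is no driver.
- Let $t_r(m)=x_r$ if $|m_2-\sum_{q\le r}w_qx_q|\le2$ for some signs $x_1,\dots,x_r$. Otherwise let $t_r(m)=0$.
- Let $h(m)=-1$ if one of the following holds, and $h(m)=1$ otherwise:
  - (i) $m_1\le0$, or $m_1$ is within $3$ of the site of a junction;
  - (ii) some edge $x$ has $m_1$ in its interval and $|m_2-\operatorname{code}(x)|\le2$.

The signs in these definitions are unique and can be found greedily from $m_2$. All the functions are therefore computable in polynomial time.

The program first sets $z_1=-10+(T+10)H(f)$. For $r=1,\dots,n$, it then performs a *round*:

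1. $\mathrm{Add}(g_r)$;
2. instruction (I5);
3. add $w_r\lambda_r$ to $z_2$, where $\lambda_r=H(f-\tfrac12)+H(f+\tfrac12)-1\in[-1,1]$;
4. $\mathrm{Add}\big(-(g_r+4t_r)/3\big)$.

It ends with $\mathrm{Add}(10h)$.

Consider an accepting $\delta$-execution with $\delta$ sufficiently small. Let $f^*$ be the initial value of $f$, and let $z$ be the value of the other registers on entering the last Add. Once set, $z_1$ changes only by $O(\delta)$. Since $\bar g_r$ is a Lipschitz function of $z_1$ alone, both Adds in round $r$ use the number $G_r=\bar g_r(z)$, up to $O(\delta)$.

**Step 3: the corners of $z$ carry both signs of $h$.** A round preserves the inequality $f\ge-7$. Indeed, $f\ge-9.1$ after its first line, $f\ge-4.4$ after its second, and $f\ge-6.5$ at its end. By symmetry, it also preserves $f\le7$.

If $f^*>1/100$, then $z_1=T+O(\delta)$ and $\bar h(z)=1$, so the final $f$ is positive. If $f^*<-1/100$, then $z_1=-10+O(\delta)$ and $\bar h(z)=-1$, so the final $f$ is negative. Both contradict acceptance. Hence $|f^*|\le1/100$, and $|f|\le7$ after the rounds. Acceptance now gives $|\bar h(z)|<1$. There are thus corners $m^-,m^+$ of $z$ with $h(m^\pm)=\pm1$.

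**Step 4: a gap around each compatible code.** We claim that if $x_rG_r\ge0$ for all $r$, then
$$
|z_2-\operatorname{code}(x)|\le\tfrac12\qquad\text{or}\qquad|z_2-\operatorname{code}(x)|\ge6.\tag{5}
$$
Moreover, the first alternative holds if $G_r=2x_r$ for all $r$.

Suppose round $r$ starts with $|f|\le1/20$ and with $\lambda_q=x_q$ for all $q<r$, as is true for $r=1$. By symmetry, take $x_r=1$. Instruction (I5) returns $s$ with $\phi(s)=G_r+e$, where $|e|\le0.08$.

If $s\ge1$, then $\lambda_r=1$ and $s=(G_r+4+e)/3$. In the fourth line, $t_r=1$ at all corners. That line leaves $|f|\le0.08/3+0.01+O(\delta)\le1/20$, and the induction continues.

If $s<1$, then $\phi(s)\ge-0.08$ forces $s\le0.08$, so $\lambda_r\le0$. Whatever happens in later rounds,
$$
|z_2-\operatorname{code}(x)|\ge w_r-2\sum_{q>r}w_q-O(\delta)\ge6 .
$$
This case is impossible when $G_r=2$, because $\phi\le1$ on $(-\infty,1]$. The claim follows.

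**Step 5: extracting a solution.** Suppose that $m^-$ satisfies (i). Since $m^+$ does not, the integers $m_1^-$ and $m_1^+$ are positive and lie at distances $3$ and $4$ on the same side of a junction's site. They have the same driver $x$, which is an edge whose interval contains both. Hence $G_r=2x_r$ for all $r$, and Step 4 gives $|m_2^+-\operatorname{code}(x)|\le3/2$. Then $m^+$ satisfies (ii), a contradiction.

Thus $m^-$ satisfies (ii) for an edge $x$, which we can compute. If (a) or (b) applies, we have a solution. Otherwise $m_1^+$ is at distance at least $4$ from both ends of the interval of $x$, so the first coordinates of all corners lie strictly inside it. If one of them is within $7$ of the site of a junction other than $x$ and $S(x)$, that site is also strictly inside the interval, and (c) gives a solution.

In the remaining case, every driver at a corner equals $x$, so $x_rG_r\ge0$ for all $r$. Since $|z_2-\operatorname{code}(x)|\le3$, the first alternative of (5) holds. Again $m^+$ satisfies (ii), a contradiction.

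Every accepting execution therefore yields a solution in polynomial time. Lemmas 1 and 2 complete the reduction. ∎

The second part of Lemma 1 carries this result over to the benchmark trees of [1].

**Corollary 1.** *Consider the games with three equally likely states in which four players, of whom the first and third are informed, cyclically stop or continue. Unless every problem in UEOPL is solvable in polynomial time, no algorithm finds an $\varepsilon$-equilibrium of every such game with rational payoffs in time polynomial in the input size and $\log(1/\varepsilon)$.*

## 6 Conclusion

This paper locates the limit of exact tractability for two-player stopping games with one-sided private information, assuming that UEOPL is not solvable in polynomial time. Two states admit a polynomial algorithm, three states suffice for UEOPL-hardness, and four states give PPAD-completeness. The last result holds with two actions at every decision and at most four histories in any information set. For a fixed number of states, the difficulty arises only at high precision. We have not determined whether the three-state problem is PPAD-complete or belongs to a smaller class.

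## Appendix A. The Boundedness of Equilibria in Theorem 3

This appendix proves (3) and shows that every agent uses "never". Care is needed because a Nash equilibrium may rely on arbitrary threats after play has surely ended.

Let $\omega\ge0$ be player 2's equilibrium payoff. If player 2 uses "never", put $r^*=R+1$. In that case $\omega=0$. Otherwise let $r^*$ be the last gate that contains a plan in player 2's support. In that case $\omega=O(\epsilon^{2r^*})$.

For $r<r^*$, formula (1) gives
$$
\ell_r(\xi_r)\le m_r\theta_r^++O(\epsilon)\le\theta_r^++O(\epsilon),\tag{6}
$$
because $0\le m_r\le1$ and $\theta_r^+>0$. If $\|\xi_{r-1}\|_1\le B_{r-1}$, then
$$
x_r=\ell_r(\xi_r)-\ell_r(\xi_{r-1})\le\theta_r^++\beta_r .
$$
By induction, $\|\xi_r\|_1\le B_r$ and $m_r=1-O(\epsilon)$ for all $r<r^*$.

For $r\le\min\{r^*,R\}$, it follows that
$$
\ell_r(\xi_{r-1})\le\theta_r^+-\kappa,\tag{7}
$$
where $\kappa>0$ has polynomial bit length and is independent of $\epsilon$. At Lin and Bel gates this follows from $\theta_r^+\ge\beta_r$. At a Val gate it follows from (6) for the preceding gate, since $\ell_r=\ell_{r-1}$ and $\theta_r^+=\theta_{r-1}^++\theta$.

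Suppose that $r=r^*\le R$. States other than $j_r$ survive this gate with positive probability, so $m_r>0$. By (1), the payoffs of $r^+$ and $r^-$ have a negative sum. Exactly one of these plans is therefore in the support, and it receives all of the remaining probability $Y_{r-1}>0$.

If it is $r^+$, continuing in state $j_r$ pays $1/\epsilon>a_r$. Hence $x_r=0$ and $m_r=m_{r-1}$. By (1) and (7), the plan $r^+$ has a negative payoff, which is impossible.

If it is $r^-$, continuing in state $j_r$ pays $-1/\epsilon<a_r$. Player 1 then surely stops in that state by gate $r$, so $\xi_r^{j_r}=1/\epsilon$. The other coordinates of $\xi_r$ are bounded, so $\ell_r(\xi_r)=1/\epsilon-O(1)$. By (1), the plan $r^-$ has a negative payoff, which is again impossible.

Thus $r^*=R+1$. The bounds $\|\xi_r\|_1\le B_r$ hold for all $r$, and (7) gives the rest of (3). In each state, player 1 uses "never" with probability at least $1-\epsilon B_R>0$. ∎

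## Appendix B. Circuit Evaluation in Lemma 3

Each coordinate of $g$ is a constant plus a positive combination of Boolean threshold functions, with total weight at most $20$. Put $J=10^4$. It suffices to add $\gamma\bar c(z)$ to $f_i$ with error $2\gamma/J+O(\delta)$, for a Boolean circuit $c$ and a weight $\gamma>0$. After a translation, we may assume that the lattice coordinates are nonnegative $n$-bit integers.

A *shear* adds $\psi(z_j)$ to $z_{3-j}$, where $\psi$ is continuous, piecewise linear and constant on both tails. It is a sequence of instructions (I1) and (I2), and its inverse is also a shear.

Put $\mu=1/(4J)$. For $\alpha\in\{0,1\}^M$ and $0\le q\le M$, say that $z$ *encodes* $(\alpha,q)$ if both fractional parts lie in $[\mu,1-\mu]$ and
$$
\lfloor z_1\rfloor=\sum_{r\le q}2^{r-1}\alpha_r,\qquad \lfloor z_2\rfloor=\sum_{r>q}2^{M-r}\alpha_r .
$$

Let $\tau$ be a permutation of $\{0,1\}^l$, where $l\le\min\{3,q\}$. On encodings, the block $(\alpha_{q-l+1},\dots,\alpha_q)$ is determined by which of $2^l$ separated intervals contains $z_1$. One shear can therefore write its image under $\tau$ into $z_2$ as new leading digits. That image is in turn determined by which of $2^l$ separated intervals contains $z_2$. Since $\tau$ is invertible, a second shear erases the old block from $z_1$.

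These two shears apply $\tau$ to the block, replace $q$ by $q-l$, and preserve the fractional parts. Taking $l=1$ and $\tau$ to be the identity, this operation and its inverse move $q$ in either direction. We can thus apply any permutation to any three adjacent bits. In particular, we can simulate any reversible circuit with polynomially many shears.

Toffoli and NOT gates compute $c$ reversibly with polynomially many auxiliary bits that are initially zero [20]. Place these bits in the middle of $\alpha$, where they are leading zeros of the two coordinates. Every $z$ in the grid with fractional parts in $[\mu,1-\mu]$ is then already a valid initial encoding. Run the circuit, and move $q$ until the output is the leading digit of $z_i$. This gives a composition $\Phi$ of shears and a threshold $a$ such that, for every such $z$,
$$
H(\Phi_i(z)-a)=c(\lfloor z\rfloor),\qquad |\Phi_i(z)-a|\ge\mu .
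$$

For each $r=0,\dots,J-1$, perform the following operations:

1. translate $z$ by $\frac{r+1/2}{J}(1,1)$ and apply $\Phi$;
2. add $(\gamma/J)H(z_i-a)$ to $f_i$;
3. apply $\Phi^{-1}$ and undo the translation.

In exact arithmetic this restores $z$, whether or not the translated point is an encoding. The product of all Lipschitz constants involved is $2^{\mathrm{poly}}$. In a $\delta$-execution, therefore, $z$ stays within $O(\delta)$ of its exact trajectory.

At most two of the intervals $(r/J,(r+1)/J)$ contain a number $t$ for which $z+(t,t)$ has an integer coordinate. On every other interval, the integrand defining $\bar c(z)$ is constant, the midpoint gives an encoding, and the comparison returns the correct value. Each exceptional interval contributes an error of at most $\gamma/J$. Summing over the threshold functions, the total error is at most $40/J+O(\delta)\le1/100$. ∎
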